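\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{lemma}[Thm]{Lemma}
\newtheorem{prop}[Thm]{Proposition}

\theoremstyle{definition}
\newtheorem{defn}[Thm]{Definition}
\newtheorem{cond}[Thm]{Condition}
\newtheorem{rem}[Thm]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\LES}{\operatorname{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tod}{\stackrel{d}{\to}}

\title{A counting proof of the CLT for random centrosymmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Jana and Rani for linear eigenvalue statistics of $n\times n$ random centrosymmetric matrices. As in their work, the unscaled entries satisfy $\E[x]=\E[x^2]=0$, $\E|x|^2=1$ and a Poincar\'e inequality. The proof consists of two counts of index chains. It covers every entire test function $f$ when the statistic is centered at $nf(0)$ or at a truncated mean, and every $f$ of exponential type when it is centered at the full mean. We show by examples that this last restriction, which is missing from the original statement, cannot be removed.

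\smallskip
\noindent keywords: Centrosymmetric matrix, Linear eigenvalue statistics, Central limit theorem, Method of moments.
\end{abstract}

\maketitle

\section{Introduction}

Given an $n\times n$ matrix $M$ with eigenvalues $\lambda_1,\dots,\lambda_n$ and a test function $f$, the sum
\[
\LES_f(M)=\sum_{i=1}^{n}f(\lambda_i)
\]
is called a linear eigenvalue statistic (LES). For many random matrices it obeys a central limit theorem (CLT) with no normalization. We recall the results that are closest to this article.

Sinai and Soshnikov \cite{SS} treated analytic test functions of Wigner matrices through traces of high powers. For non-Hermitian matrices with i.i.d.\ complex entries, Rider and Silverstein \cite{RS} applied the martingale CLT to the resolvent, and Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES} later removed the analyticity of $f$. Traces of fixed powers of i.i.d.\ matrices were studied by Nourdin and Peccati \cite{NP} and by Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}. The latter authors prove that the reciprocal characteristic polynomial converges in law as a random analytic function. They point out that this yields a CLT for analytic test functions, but they do not consider the mean of the LES.

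The CLT for centrosymmetric matrices is due to Jana and Rani \cite{JR}. They split the matrix into two dependent blocks and prove a functional CLT for the resolvent, using martingales, concentration, a bound on the operator norm and a resolvent estimate from \cite{RS}. A separate combinatorial argument gives the variance. The same authors have since treated correlated blocks by the methods of \cite{CES} in \cite{JRcorr}, real entries in \cite{JRreal}, and monomial test functions for entries with exploding moments in \cite{JRexp}.

In this article we prove the theorem of \cite{JR} by summing the Taylor series of $f$ term by term. This is made possible by the estimate
\[
\big(\E|\Tr M^k|^2\big)^{1/2}\le C_0^k\,(1+k/\sqrt n)^k,
\]
which holds for \emph{all} $k$ and $n$ and has a one-page counting proof. A second count gives the normality and the variance together. None of the analytic tools listed above is needed, nor is the block decomposition or the characteristic polynomial. We use the Poincar\'e inequality only to bound the moments of one entry.

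Both counts have precedents. The one for fixed powers adapts the argument of \cite[Lemmas 3.4 and 3.5]{BCG}, and the factor $2k$ arises in it as in \cite[Section 7]{JR}. In the other we describe a chain by the order of its exits from each vertex. Bordenave, Caputo, Chafa\"i and Tikhomirov \cite[Section 2.3]{BCCT} use this classical device to count even paths. Here we sum the moments of the entries together with the orders of exit, so that the factorials in the two cancel and no restriction on $k$ arises.

\section{Notations and layout}

Section \ref{sec:main} contains the theorem. In Section \ref{sec:reduction} we state two propositions on traces, from which the theorem is deduced in Section \ref{sec:clt}. The propositions are proved in Section \ref{sec:moments}, with the help of a moment bound from the appendix. Section \ref{sec:examples} is not part of the proof; it shows that the growth condition in the theorem is necessary.

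We write $r(M)$ for the spectral radius of $M$, and $\|M\|_{\HS}^2=\sum_{i,j}|M_{ij}|^2$. For a random variable $\xi$ we put $\|\xi\|_2=(\E|\xi|^2)^{1/2}$. The symbol $\tod$ means convergence in distribution as $n\to\infty$, and $N(0,\sigma^2)$ is the complex normal law whose real and imaginary parts are independent, centered and of variance $\sigma^2/2$. The closed unit disc is $\mathbb{D}_1$. An entire function $f$ is of \emph{exponential type} if $|f(z)|\le Ae^{b|z|}$ for some $A,b>0$ and all $z$. The letter $C$ stands for various constants that do not depend on $n$ or $k$.

\section{Main result}\label{sec:main}

\begin{defn}[Poincar\'e inequality]
A complex random variable $x$ satisfies the Poincar\'e inequality with constant $\alpha>0$ if $\Var(g(x))\le\alpha^{-1}\E|\nabla g(x)|^2$ for every differentiable function $g$ on $\mathbb{C}=\mathbb{R}^2$ such that $g(x)$ is integrable.
\end{defn}

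\begin{cond}\label{cond}
The matrix $M=n^{-1/2}[x_{ij}]_{n\times n}$ is centrosymmetric, that is, $x_{ij}=x_{n+1-i,\,n+1-j}$. Apart from this constraint, the $x_{ij}$ are independent copies of a complex random variable $x$ such that
\begin{enumerate}[label=(\roman*)]
\item $\E[x]=\E[x^2]=0$ and $\E|x|^2=1$;
\item $x$ satisfies the Poincar\'e inequality with some constant $\alpha$.
\end{enumerate}
\end{cond}

These are the hypotheses of \cite{JR}, except that we do not ask for a bounded density. Whenever the mean exists, we write $\LES_f^\circ(M)=\LES_f(M)-\E[\LES_f(M)]$.

\begin{Thm}\label{thm:main}
Let $M$ satisfy Condition \ref{cond}, let $f(z)=\sum_{k\ge0}a_kz^k$ be entire, and put
\[
\sigma_f^2=\frac{2}{\pi}\int_{\mathbb{D}_1}|f'(w)|^2\,d\Re(w)\,d\Im(w)=\sum_{k\ge1}2k|a_k|^2 .
\]
\begin{enumerate}[label=(\alph*)]
\item We have $\LES_f(M)-nf(0)\tod N(0,\sigma_f^2)$.
\item Let $\rho$ be a constant and let $\Omega_n\subset\{r(M)\le\rho\}$ be events with $\Prob(\Omega_n^c)=o(1/n)$; such events exist if $\rho$ is large enough. Then
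\[
\LES_f(M)-\E[\LES_f(M)\ind_{\Omega_n}]\tod N(0,\sigma_f^2).
\]
\item If $f$ is of exponential type, then $\LES_f(M)$ is integrable for large $n$, and
\[
\LES_f^\circ(M)\tod N(0,\sigma_f^2).
\]
\end{enumerate}
\end{Thm}

The two expressions for $\sigma_f^2$ agree by integration in polar coordinates.

\begin{rem}
In \cite[Theorem 3.4]{JR} the conclusion of (c) is stated for every entire $f$. In that generality it is false. We show in Proposition \ref{prop:examples} that, for one entry law allowed in \cite{JR}, the mean exists only if $f$ is of exponential type. Hence (c) covers exactly those $f$ for which the original statement is meaningful for all allowed laws. We also show that the conclusion can fail when the mean exists. The argument in \cite{JR} works with a contour integral that omits the eigenvalues outside a fixed disc. The centering it treats is the one in (b), with $\Omega_n$ defined by a bound on operator norms, and (b) holds for every entire $f$.
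\end{rem}

\section{Reduction and truncation}\label{sec:reduction}

From now on $M$ satisfies Condition \ref{cond}. Since $f$ is entire,
\begin{equation}\label{eq:series}
\LES_f(M)-nf(0)=\sum_{k\ge1}a_k\Tr M^k .
\end{equation}
The first proposition below handles any fixed number of terms, and the second handles the remainder.

\begin{prop}\label{prop:fixed}
For every fixed $d$, we have $(\Tr M,\dots,\Tr M^d)\tod(Z_1,\dots,Z_d)$, where the $Z_k$ are independent and $Z_k$ has law $N(0,2k)$.
\end{prop}

\begin{prop}\label{prop:all}
There is a constant $C_0$, depending only on $\alpha$, such that for all $n,k\ge1$,
\[
\max\Big\{\E|\Tr M^k|^2,\ \frac1n\E\|M^k\|_{\HS}^2\Big\}\le C_0^{2k}\Big(1+\frac{k}{\sqrt n}\Big)^{2k}.
\]
\end{prop}

As in \cite{BY,Geman}, a bound on the powers of $M$ confines its spectrum. Indeed $r(M)^k\le\|M^k\|_{\HS}$, so Markov's inequality with $k=\lfloor\sqrt n\rfloor$ gives
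\begin{equation}\label{eq:radius}
\Prob\big(r(M)>4C_0\big)\le n\,4^{-\lfloor\sqrt n\rfloor}.
\end{equation}
Thus one may take $\Omega_n=\{r(M)\le\rho\}$ in Theorem \ref{thm:main}(b) for any $\rho\ge4C_0$.

\section{Proof of the central limit theorem}\label{sec:clt}

Suppose that we have events $G_n$ with $\Prob(G_n)\to1$, and a summable sequence $(\beta_k)$, such that
\begin{equation}\label{eq:domination}
|a_k|\,\|\ind_{G_n}\Tr M^k\|_2\le\beta_k\qquad\text{for all }k\ge1\text{ and }n\ge n_0 .
\end{equation}
Put $Y_n=\ind_{G_n}(\LES_f(M)-nf(0))$ and expand it by \eqref{eq:series}. By Proposition \ref{prop:fixed}, the sum of the first $d$ terms converges in distribution to $N(0,\sum_{k\le d}2k|a_k|^2)$. The remainder has $L^2$ norm at most $\sum_{k>d}\beta_k$ for every $n\ge n_0$. Letting $d\to\infty$, we obtain the first of the limits
\begin{equation}\label{eq:limits}
Y_n\tod N(0,\sigma_f^2),\qquad \E[Y_n]\to0 .
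\end{equation}
The second follows from the first, because $(Y_n)_{n\ge n_0}$ is bounded in $L^2$ and hence uniformly integrable. We apply this with two choices of $G_n$.

\subsection{Proof of (a) and (b)}
Take $G_n=\Omega_n$. If $k\le\sqrt n$, then $\|\Tr M^k\|_2\le(2C_0)^k$ by Proposition \ref{prop:all}. If $k>\sqrt n$, then $|\Tr M^k|\le n\rho^k\le k^2\rho^k$ on $\Omega_n$. So \eqref{eq:domination} holds with
\[
\beta_k=|a_k|\big((2C_0)^k+k^2\rho^k\big),
\]
which is summable because $f$ is entire. The first limit in \eqref{eq:limits} gives (a). The second gives
\[
\E[\LES_f(M)\ind_{\Omega_n}]=nf(0)\Prob(\Omega_n)+o(1)=nf(0)+o(1),
\]
and (b) follows.

\subsection{Proof of (c)}
Take $G_n$ to be the whole sample space. If $|f(z)|\le Ae^{b|z|}$, then Cauchy's estimate on the circle $|z|=k/b$ gives $|a_k|\le A(eb/k)^k$. By Proposition \ref{prop:all}, as soon as $\sqrt n\ge2ebC_0$,
\[
|a_k|\,\|\Tr M^k\|_2\le A\Big(\frac{ebC_0}{k}+\frac{ebC_0}{\sqrt n}\Big)^k\le A\Big(\frac{ebC_0}{k}+\frac12\Big)^k=:\beta_k .
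\]
This sequence is summable. Hence $\LES_f(M)$ is square integrable, and $\E[\LES_f(M)]=nf(0)+o(1)$ by \eqref{eq:limits}. Now (c) follows from (a). \qed

\begin{rem}
For a given entry law and any entire $f$ for which the mean exists, (b) shows that $\LES_f^\circ(M)\tod N(0,\sigma_f^2)$ if and only if $\E[\LES_f(M)\ind_{\{r(M)>4C_0\}}]\to0$. By \eqref{eq:radius} and the Cauchy--Schwarz inequality, this holds whenever $\|\LES_f(M)\|_2$ grows at most polynomially in $n$.
\end{rem}

\section{Calculation of moments}\label{sec:moments}

It remains to prove the two propositions. Put $\mu_m=\E|x|^m$. By Lemma \ref{lem:moments}, there is a constant $K=K(\alpha)$ such that
\begin{equation}\label{eq:mu}
\mu_m\le K^m\,m!\qquad(m\ge1).
\end{equation}

\subsection{Index chains}
Write $i'=n+1-i$.

\begin{defn}[Sites and arcs]
The set $[i]=\{i,i'\}$ is a \emph{site}. It is \emph{central} if $i=i'$. The set $[i,j]=\{(i,j),(i',j')\}$ is an \emph{arc} from $[i]$ to $[j]$.
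\end{defn}

The matrix contains one independent variable for each arc. Given two sites, equal or not, there are at most two arcs from the first to the second.

\begin{defn}[Chains]
A \emph{chain} of length $k$ is a sequence $\gamma=(i_0\to i_1\to\dots\to i_k)$ of indices. It is \emph{closed} if $i_k=i_0$. A step $i\to j$ \emph{leaves} the site $[i]$ by the arc $[i,j]$. A finite ordered family of chains is \emph{admissible} if no arc is used by exactly one of its steps.
\end{defn}

With $x_\gamma=x_{i_0i_1}x_{i_1i_2}\cdots x_{i_{k-1}i_k}$, and with sums over chains of length $k$,
\begin{equation}\label{eq:expansion}
(M^k)_{ij}=n^{-k/2}\sum_{\gamma\text{ from }i\text{ to }j}x_\gamma,\qquad
\Tr M^k=n^{-k/2}\sum_{\gamma\text{ closed}}x_\gamma .
\end{equation}
Since $\E[x]=0$, a product of factors $x_\gamma$ and $\overline{x_\gamma}$ has mean zero unless its chains form an admissible family. For an admissible family with $N$ steps in total, let $V$ be the set of sites that are left at least once, and let $d_u$ be the number of steps that leave $u\in V$. Then
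\begin{equation}\label{eq:degrees}
d_u\ge2,\qquad\sum_{u\in V}d_u=N,\qquad\text{and so}\qquad|V|\le N/2 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:fixed}}
A Gaussian vector is determined by its moments, so it suffices to prove that for fixed positive integers $k_1,\dots,k_p,l_1,\dots,l_q$,
\begin{equation}\label{eq:wick}
\E\Big[\prod_{s=1}^p\Tr M^{k_s}\prod_{t=1}^q\overline{\Tr M^{l_t}}\Big]\longrightarrow\sum_{\pi}\prod_{s=1}^p2k_s .
\end{equation}
Here $\pi$ runs over the bijections $\{1,\dots,p\}\to\{1,\dots,q\}$ with $l_{\pi(s)}=k_s$ for all $s$. By Wick's formula, the right side is $\E[\prod_sZ_{k_s}\prod_t\overline{Z_{l_t}}]$.

Let $N=\sum_sk_s+\sum_tl_t$. The left side of \eqref{eq:wick} is $n^{-N/2}$ times the sum of $\E[\prod_sx_{\gamma_s}\prod_t\overline{x_{\eta_t}}]$ over admissible families of closed chains $\gamma_s,\eta_t$ of lengths $k_s,l_t$. Each term has modulus at most $\mu_N$. As the chains are closed, all their indices lie in sites of $V$. Hence there are $O(n^v)$ families with $|V|=v$, and $O(n^{v-1})$ of them visit a central site. By \eqref{eq:degrees}, we may therefore keep only the families with $|V|=N/2$ and no central site.

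In such a family each site of $V$ is left exactly twice, both times by the same arc. Since $\E[x^2]=0$, the term vanishes unless, at every site, one of these two steps belongs to some $\gamma_s$ and the other to some $\eta_t$. In that case the term equals $1$, and we call the family \emph{paired}.

In a paired family the $\gamma_s$ together leave each site of $V$ exactly once, and so do the $\eta_t$. Let $\eta_{\pi(s)}$ be the chain that passes through the initial site of $\gamma_s$. Shift it cyclically, and apply the reflection $i\mapsto i'$ if necessary, so that it starts at the same index as $\gamma_s$. These operations do not change its arcs. An arc from a noncentral site $[i]$ contains only one pair that begins with $i$, so the two chains now agree step by step. Each ends at its first return to the initial site, so they are equal. In particular $\pi$ is one of the bijections in \eqref{eq:wick}.

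Thus every paired family is obtained exactly once by the following choices, and all these choices give paired families. First choose $\pi$. Next choose $\gamma_1,\dots,\gamma_p$ so that their $N/2$ steps leave distinct noncentral sites, which can be done in $(1+o(1))n^{N/2}$ ways. Finally, for each $s$, let $\eta_{\pi(s)}$ be a cyclic shift of $\gamma_s$ or of its reflection. These $2k_s$ chains are distinct, since they start at different indices. This proves \eqref{eq:wick}. \qed

\subsection{Proof of Proposition \ref{prop:all}}
Fix an index $j$. Let $W_j$ be the sum of $\E|x_\gamma x_\eta|$ over all admissible pairs $(\gamma,\eta)$ of chains of length $k$, each of which is closed or ends at $j$. By \eqref{eq:expansion}, both $\E|\Tr M^k|^2$ and $\sum_i\E|(M^k)_{ij}|^2$ are at most $n^{-k}W_j$. So it is enough to bound $n^{-k}W_j$ uniformly in $j$.

For a pair with $|V|=v$, where $v\le k$ by \eqref{eq:degrees}, we record the following data.
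\begin{enumerate}
\item The set $V$. There are at most $n^v/v!\le e^k(n/k)^v$ choices.
\item The numbers $d_u$. They form a composition of $2k$, so there are at most $4^k$ choices.
\item The initial sites of $\gamma$ and $\eta$ and, for each of their $2k+2$ indices, whether it exceeds $n/2$. There are at most $k^24^{k+1}$ choices.
\item For each $u\in V$, its \emph{exit list}: the $d_u$ arcs by which $u$ is left, in the order in which they occur along $\gamma$ and then along $\eta$.
\end{enumerate}
These data determine the pair. Indeed, starting from the initial sites and always taking the first unused entry in the list of the current site, we recover the successive sites of $\gamma$ and then of $\eta$. Item (3) then identifies the indices.

If the distinct arcs of a list occur $m_1,\dots,m_h$ times, we give the list the weight $\mu_{m_1}\cdots\mu_{m_h}$. Lists of different sites have no arc in common, so $\E|x_\gamma x_\eta|$ is the product of the weights of the lists. Every step ends in a site of $V$ or in $[j]$. Hence, once $V$ is fixed, the list of $u$ is a word in an alphabet of at most $2(v+1)\le4k$ arcs, in which no letter occurs exactly once. The total weight of all such words of length $d\le2k$ is at most
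\[
w(d):=\sum_{1\le h\le d/2}\binom{4k}{h}\sum_{\substack{m_1+\dots+m_h=d\\ m_1,\dots,m_h\ge2}}d!\,\frac{\mu_{m_1}}{m_1!}\cdots\frac{\mu_{m_h}}{m_h!}.
\]
By \eqref{eq:mu}, each term of the inner sum is at most $d!\,K^d\le(Kd)^d$. There are at most $2^d$ compositions of $d$. Also $\binom{4k}{h}\le(4ek/h)^h\le(8ek/d)^{d/2}$, because the middle expression increases with $h$ for $h\le 4k$. Therefore
\[
w(d)\le(32eK^2kd)^{d/2}.
\]
Next, $d_u^{d_u/2}=d_u\cdot d_u^{d_u/2-1}\le2^{d_u}(2k)^{d_u/2-1}$, since $2\le d_u\le2k$. Multiplying over $u\in V$ and using $\sum_ud_u=2k$, we get
\[
\prod_{u\in V}w(d_u)\le(32eK^2k)^k\,4^k\,(2k)^{k-v}\le C^kk^{2k-v}.
\]
Summing over $v$ and over the data (1)--(3) now gives
\[
n^{-k}W_j\le C^k\sum_{v=1}^kn^{-k}\Big(\frac nk\Big)^vk^{2k-v}
=C^k\sum_{v=1}^k\Big(\frac{k^2}{n}\Big)^{k-v}
\le kC^k\Big(1+\frac{k}{\sqrt n}\Big)^{2k},
\]
where $C$ depends only on $K$. Since $k\le2^k$, the proposition follows. \qed

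\section{Necessity of the growth condition}\label{sec:examples}

The two laws below have bounded log-concave densities. Every probability measure on $\mathbb{R}^2$ with a log-concave density satisfies a Poincar\'e inequality \cite{Bobkov}. We check Condition \ref{cond}(i) in the proof, so both laws satisfy all the hypotheses of \cite{JR}.

\begin{prop}\label{prop:examples}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $x$ have density $\frac3\pi e^{-\sqrt6|z|}$. If $f$ is entire and $\E|\LES_f(M)|<\infty$ for some $n\ge2$, then $f$ is of exponential type.
\item Let $x$ be uniform on the triangle with vertices $2,2\omega,2\omega^2$, where $\omega=e^{2\pi i/3}$, and let $f$ be the entire function
\[
f(z)=\sum_{m\ge1}m^4\Big(\frac{6z}{\sqrt m}\Big)^{3m^2}.
\]
Then $\LES_f(M)$ is bounded for each $n$, but $\Re\LES_f^\circ(M)\to-\infty$ in probability.
\end{enumerate}
\end{prop}

\begin{proof}
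(a) The law is rotation invariant, and $\E|x|^2=6\int_0^\infty t^3e^{-\sqrt6t}\,dt=1$. Write $M=D+R$, where $D$ retains only the $(1,1)$ and $(n,n)$ entries of $M$. For every real $\theta$, the matrix $D+e^{i\theta}R$ has the same law as $M$. The function $z\mapsto\LES_f(D+zR)$ is entire by \eqref{eq:series}, so the mean value property gives $\E|\LES_f(D)|\le\E|\LES_f(M)|<\infty$. But
\[
\LES_f(D)=2f(x_{11}/\sqrt n)+(n-2)f(0).
\]
Hence $g(z)=f(z/\sqrt n)$ is integrable against $e^{-\sqrt6|z|}$. Averaging $g$ over the disc of radius $1$ around $z$, we obtain $|g(z)|\le Ae^{\sqrt6|z|}$ for some $A$.

(b) We have $x=2(t_0+\omega t_1+\omega^2t_2)$, where $(t_0,t_1,t_2)$ is uniform on the simplex and $\E[t_0^at_1^bt_2^c]=2\,a!\,b!\,c!/(a+b+c+2)!$. This gives $\E|x|^2=1$ and
\[
\E[x^m]=\frac{2^{m+1}}{(m+1)(m+2)}\sum_{a+b+c=m}\omega^{b+2c}.
\]
The last sum is the coefficient of $z^m$ in $\prod_{s=0}^2(1-\omega^sz)^{-1}=(1-z^3)^{-1}$. So $\E[x^m]\ge2^{-m}$ if $3$ divides $m$, and $\E[x^m]=0$ otherwise. In particular $\E[x_\gamma]\ge0$ for every chain $\gamma$.

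Put $\ell=n^2$ and $k=3\ell$. Sort the $n^{\ell-1}$ chains of length $\ell$ from $1$ to $1$ according to the number of uses of each arc modulo $3$. Some class has at least $n^{\ell-1}3^{-\ell}$ members. Concatenating any ordered triple from this class gives a closed chain $\gamma$ of length $k$ with $\E[x_\gamma]\ge2^{-k}$. Therefore
\[
\E[\Tr M^k]\ge n^{-k/2}\,2^{-k}\big(n^{\ell-1}3^{-\ell}\big)^3=n^{-3}\Big(\frac{\sqrt n}{6}\Big)^{3n^2}.
\]
The entries are bounded, so $\LES_f(M)$ is bounded for each $n$ and we may take expectations term by term in \eqref{eq:series}. All terms are nonnegative, and the one with $m=n$ shows that $\E[\LES_f(M)]\ge n$. On the other hand $f(0)=0$, so $\LES_f(M)$ converges in distribution by Theorem \ref{thm:main}(a). The claim follows.
\end{proof}

\appendix
\section{}

It is well known that a Poincar\'e inequality forces exponential tails. We include a proof of the form used in \eqref{eq:mu}.

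\begin{lemma}\label{lem:moments}
Suppose that $\E|x|^2=1$ and that $x$ satisfies the Poincar\'e inequality with constant $\alpha$. Then $\mu_m=\E|x|^m\le K^mm!$ for all $m\ge1$, where $K=(1+1/\alpha)^{1/2}$.
\end{lemma}

\begin{proof}
Let $m\ge2$ and suppose that $\mu_{2m-2}<\infty$. By the Cauchy--Schwarz inequality, $\mu_m^2\le\mu_2\mu_{2m-2}=\mu_{2m-2}$. The Poincar\'e inequality for $g(z)=|z|^m$ then gives
\[
\mu_{2m}\le\mu_m^2+\frac{m^2}{\alpha}\mu_{2m-2}\le K^2m^2\mu_{2m-2}.
\]
By induction $\mu_{2m}\le K^{2m}(m!)^2$ for all $m\ge1$, and $\mu_m\le\mu_{2m}^{1/2}$.
\end{proof}

\end{document}
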